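# THE SAMPLE COST OF UNKNOWN GAUSSIAN NOISE COVARIANCES IN DISTRIBUTED INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the KL divergence attained by optimally weighted diffusion, a harmonic mean of noise powers, can be improved. We assume a quadratic divergence with known Hessian in dimension $M$, additive Gaussian gradient noise, and $i$ samples per node, and we do not count communication rounds. When the noise covariances $R_k$ have independent, uniformly random orientations and effective rank at least $r$, no strategy gains more than a fraction $(i+2)/r$. When $i\ge C_0M$, for an absolute constant $C_0$, an explicit estimator that knows nothing about the $R_k$ has covariance at most $(\sum_kR_k^{-1})^{-1}/(i-M-1)$, for every network size and all positive-definite $R_k$. No estimator can guarantee a smaller constant for all network sizes. In this range, ignorance of the noise therefore costs exactly $M+1$ samples per node.

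*Index Terms*— distributed estimation, diffusion adaptation, Kullback-Leibler divergence, common mean, minimax lower bound.

## 1. INTRODUCTION AND RELATED WORK

Nodes that estimate a common parameter rarely have data of equal quality. Towfic, Chen, and Sayed [1, 2] showed that a diffusion network can exploit this through the Perron vector of its combination matrix. Their design gives each node one scalar weight, computed from its gradient noise covariance $R_k$. The resulting Kullback-Leibler (KL) divergence is governed by the harmonic mean of the traces $\operatorname{Tr}R_k$ [1, Eqs. (23)–(26)].

A node may be accurate in some directions and noisy in others. If all the $R_k$ were known, matrix weights would replace the harmonic mean of the traces by the trace of the matrix harmonic mean, which can be arbitrarily smaller. However, each $R_k$ has to be learned from the samples of node $k$ alone, and adding nodes adds unknowns.

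In this work, we determine the cost of this learning for quadratic divergences with known Hessian and Gaussian noise.

- For randomly oriented noise, the weights of [1] are nearly optimal among all strategies while $i$ is small compared with the effective rank of the noise (Theorem 1).
- In the worst case over large networks, every strategy loses at least $M+1$ samples per node relative to one that knows the covariances. For $i\le M+1$, the ratio of the two risks is unbounded (Theorem 2).
- For $i\ge C_0M$, an explicit estimator loses at most $M+1$ samples, for every number of nodes $N$ and all covariances (Theorem 3). For uniformly well-conditioned covariances and $N\to\infty$, the same constant is attainable for every $i\ge M+2$ (Proposition 1).

The closest earlier work concerns the common mean of normal populations. For $M=1$, the constant $1/(i-2)$ is the large-$N$ variance found by Neyman and Scott [3]. Optimality within classes of estimating equations is studied in [4], and adaptation to a fixed distribution of variances in [5]. These results are asymptotic in $N$. Our estimator starts from that of Graybill and Deal [6] and takes one step along the multivariate Neyman–Scott score. For $M=1$, the negative variance term that drives our proof appears in Meier's expansion [7]. Multivariate estimators for two populations are studied in [8]. A related loss from covariance estimation is familiar in adaptive beamforming [9]. More recent work treats one scalar sample per source [10], and complexity up to constant factors under scalar variance bounds [11].

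To our knowledge, the exact worst-case constant over all network sizes and all covariances has not been determined before, even for $M=1$. The main difficulty is that a few nodes may dominate some directions while very many share the others, and an exact constant leaves no room for error terms.

**Notation.** We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. We use repeatedly that a standard $d\times d$ Wishart matrix with $m\ge d+2$ degrees of freedom has expected inverse $I/(m-d-1)$.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

A connected network of $N$ nodes seeks $w^o\in\mathbb R^M$. Each node obtains one stochastic gradient per iteration.

**Assumption 1.** *The KL divergence at every node is $D(w)=\frac12|w-w^o|^2$.*

Any quadratic divergence with a known common positive-definite Hessian takes this form after a change of variables.

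**Assumption 2.** *The $j$-th gradient at node $k$, evaluated at $w$, is $w-w^o+v_{k,j}$. The noises $v_{k,j}\sim\mathcal N(0,R_k)$ are independent, and $R_k\succ0$.*

Subtracting the gradient from the query point gives an observation $x_{k,j}\sim\mathcal N(w^o,R_k)$. After $i$ iterations, every strategy is thus a possibly randomized function of $\{x_{k,j}:k\le N,\ j\le i\}$. Our lower bounds apply to all such functions, including centralized ones.

In this model, the expression in [1, Eqs. (23)–(24)] is minimized by the step-size $1/i$ and weights $p_k\propto1/\operatorname{Tr}R_k$. Its value is

$$D^{\rm tr}(i)=\frac1{2i}\Big(\sum_{k=1}^N\frac1{\operatorname{Tr}R_k}\Big)^{-1}.\tag{1}$$

On a fully connected network, diffusion with these weights attains (1) at every $i$. With known covariances, generalized least squares attains $\operatorname{Tr}P/(2i)\le D^{\rm tr}(i)$, where $P=(\sum_kR_k^{-1})^{-1}$. We measure the cost of not knowing them by

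$$\mathcal C_N(i)=\inf_{\hat w}\ \sup_{w^o,\,R_1,\dots,R_N}\ \frac{\mathbb E|\hat w-w^o|^2}{\operatorname{Tr}P}.\tag{2}$$

This quantity would equal $1/i$ if $\hat w$ could depend on the $R_k$.

**Algorithm 1 (Learned matrix weights).** Node $k$ maintains its sample mean $\bar x_k$ and the matrix $S_k=\sum_{j\le i}(x_{k,j}-\bar x_k)(x_{k,j}-\bar x_k)^{\mathsf T}$. The network computes

$$\tilde w=\Big(\sum_kS_k^{-1}\Big)^{-1}\sum_kS_k^{-1}\bar x_k,\tag{3}$$

$$Q_k=S_k+i(\bar x_k-\tilde w)(\bar x_k-\tilde w)^{\mathsf T},\tag{4}$$

$$\hat w=\tilde w+\frac i{i-M-2}\Big(\sum_kS_k^{-1}\Big)^{-1}\sum_kQ_k^{-1}(\bar x_k-\tilde w).\tag{5}$$

The sums require two aggregation passes over a spanning tree. The nodes exchange $M\times M$ matrices, which diffusion does not, but no raw data.

## 3. MINIMAX BEHAVIOR OF THE KL DIVERGENCE

### 3.1. Lower bounds

Let $R$ be a random covariance with $\mathbb E\operatorname{Tr}R^{-1}<\infty$. Given $R$, let the $i\times M$ matrix $X$ have independent $\mathcal N(0,R)$ rows. The unconditional density $f$ of $X$ satisfies $\nabla\log f(X)=-\mathbb E[XR^{-1}\mid X]$. Define

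$$\mathcal I=\mathbb E\,\big\|\mathbb E[XR^{-1}\mid X]\big\|_F^2.\tag{6}$$

**Lemma 1.** *Let the $R_k$ be independent and unobserved, each confined to a compact set of positive-definite matrices, with values $\mathcal I_k$ of (6). Then every strategy satisfies*

$$\sup_{w^o}\mathbb E|\hat w-w^o|^2\ge M^2\Big/\sum_k\mathcal I_k,$$

*where the expectation includes the $R_k$.*

*Proof.* The score of node $k$ for $w^o$ is $-(\nabla\log f_k)^{\mathsf T}\mathbb 1$. The density $f_k$ is invariant under left multiplication by orthogonal matrices, so $\mathbb E[\nabla\log f_k(\nabla\log f_k)^{\mathsf T}]=(\mathcal I_k/i)I$. The Fisher information of the network therefore has trace $\sum_k\mathcal I_k$.

The van Trees inequality [12] bounds the Bayes risk below by $M^2/(\sum_k\mathcal I_k+\mathcal I_0)$, where $\mathcal I_0$ is the trace of the information of a smooth, compactly supported prior on $w^o$. Dilating the prior sends $\mathcal I_0$ to zero. ∎

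**Theorem 1 (Near-optimality of scalar weights).** *Let Assumptions 1–2 hold with $R_k=O_k\Lambda_kO_k^{\mathsf T}$, where the $\Lambda_k$ are known and the $O_k$ are unobserved, independent, uniformly random orthogonal matrices. If $r=\min_k\operatorname{Tr}R_k/\|R_k\|$ exceeds $i+2$, then for every $N$ and every strategy,*

$$\sup_{w^o}\mathbb E\,D(\hat w)\ge\Big(1-\frac{i+2}r\Big)D^{\rm tr}(i).\tag{7}$$

*Proof.* Fix a node, and let $\Pi=X^{\mathsf T}(XX^{\mathsf T})^{-1}X$. For orthogonal $O$ we have $f(XO)=f(X)$, and so $\nabla f(XO)=\nabla f(X)O$. The reflection $O=2\Pi-I$ fixes $X$, which gives $\nabla f(X)=\nabla f(X)\Pi$. Write $X=\Gamma R^{1/2}$ with $\Gamma$ standard Gaussian. By Jensen's inequality,

$$\mathcal I\le\mathbb E\|XR^{-1}\Pi\|_F^2=\mathbb E\operatorname{Tr}\big[(\Gamma\Gamma^{\mathsf T})^2(\Gamma R\Gamma^{\mathsf T})^{-1}\big].$$

Factor $\Gamma=W^{1/2}V$, where $W=\Gamma\Gamma^{\mathsf T}$ is independent of $V$. Since $\mathbb EW=MI$ and $\mathbb EW^{-1}=I/(M-i-1)$, the right side equals

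$$M\,\mathbb E\operatorname{Tr}(VRV^{\mathsf T})^{-1}=M(M-i-1)\,\mathbb E\operatorname{Tr}(\Gamma R\Gamma^{\mathsf T})^{-1}.$$

The last expectation is a symmetric, convex, decreasing function of the eigenvalues of $R$. Put $s=\lfloor\operatorname{Tr}R/\|R\|\rfloor$. The eigenvalues are majorized by a vector with $s$ entries $\|R\|$, one remainder, and zeros. Dropping the remainder bounds the expectation by $i/(\|R\|(s-i-1))$. Hence

$$\mathcal I_k\le\frac{iM^2}{\operatorname{Tr}R_k-(i+2)\|R_k\|},$$

and Lemma 1 gives (7). ∎

The next result limits every strategy at all later times as well.

**Theorem 2 (At least $M+1$ samples are lost).** *Under Assumptions 1–2,*

$$\liminf_{N\to\infty}\mathcal C_N(i)\ge\frac1{i-M-1}\qquad\text{for } i\ge M+2,\tag{8}$$

*and $\mathcal C_N(i)\to\infty$ for $i\le M+1$.*

*Proof.* Suppose the $R_k$ are i.i.d. with compact support and $\mathbb ER^{-1}$ is a multiple of $I$. Then $N\,\mathbb E\operatorname{Tr}P\to M^2/\mathbb E\operatorname{Tr}R^{-1}$, so Lemma 1 gives

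$$\liminf_N\mathcal C_N(i)\ge\mathbb E\operatorname{Tr}R^{-1}/\mathcal I.\tag{9}$$

Both restrictions on the law of $R$ can be removed. A uniformly random rotation makes $\mathbb ER^{-1}$ scalar, preserves its trace, and does not increase $\mathcal I$. Conditioning on an event $\mathcal E$ that confines $R$ to a compact set changes $\mathcal I$ into

$$\frac1{\mathbb P(\mathcal E)}\,\mathbb E\,\frac{\|\mathbb E[XR^{-1}1_{\mathcal E}\mid X]\|_F^2}{\mathbb P(\mathcal E\mid X)}.$$

The integrand is dominated by $\mathbb E[\|XR^{-1}\|_F^2\mid X]$, so this tends to $\mathcal I$ as the set grows. It therefore suffices to find laws for which $\mathcal I/\mathbb E\operatorname{Tr}R^{-1}$ approaches $(i-M-1)_+$.

Let $\lambda$ have density proportional to $\lambda^{-2}$ on $[1,A]$, and let $\gamma\sim\mathcal N(0,L^{-1}I_{M-1})$ be independent of it. Let $R$ be the covariance of $(u,\gamma^{\mathsf T}u+\lambda^{-1/2}e)$, for independent $u\sim\mathcal N(0,L^2I_{M-1})$ and $e\sim\mathcal N(0,1)$. Then

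$$\operatorname{Tr}R^{-1}=(M-1)L^{-2}+\lambda(1+|\gamma|^2),$$

whose mean tends to $\mathbb E\lambda$ as $L\to\infty$.

*The unknown direction costs $M-1$ samples.* Write $X=[U\ \ y]$, where $U=LU_0$ and $U_0$ is standard Gaussian. Given $U$ and $\lambda$, we have $y=\Sigma^{1/2}g$, with $\Sigma=\lambda^{-1}I+UU^{\mathsf T}/L$ and $g$ standard Gaussian. The score of $X$ given $\lambda$ has components

$$\nabla_U=-U/L^2+\Sigma^{-1/2}(gg^{\mathsf T}-I)\Sigma^{-1/2}U/L,\qquad\nabla_y=-\Sigma^{-1/2}g.$$

Let $L\to\infty$ with $A,U_0,g,\lambda$ fixed. Since $\|\Sigma^{-1/2}\|\le\sqrt A$ and $\|\Sigma^{-1/2}U\|\le\sqrt L$, the component $\nabla_U$ vanishes in mean square. So does the part of $\nabla_y$ in the column space of $U$. What remains is $-\lambda y_\perp$, where $y_\perp$ is the projection of $y$ on the orthogonal complement, of dimension $d=(i-M+1)_+$. If $d=0$, then $\mathcal I\to0$ and we are done.

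Otherwise put $q=|y_\perp|^2\sim\chi_d^2/\lambda$ and $\hat\lambda=\mathbb E[\lambda\mid q]$. The variances of $y$ along the column space have the form $\lambda^{-1}+Ls_j$ with $s_j>0$. The likelihood ratio of that part of $y$ between any two values of $\lambda$ therefore tends to one, uniformly on $[1,A]$. Thus $\mathbb E[\lambda\mid X]\to\hat\lambda$ boundedly, and

$$\mathcal I\to\mathbb E[\hat\lambda^2q]=\mathbb E[\lambda\cdot\hat\lambda q].$$

*The unknown scale costs two more.* The ratio $\mathbb E[\lambda\cdot\hat\lambda q]/\mathbb E\lambda$ is the mean of $\hat\lambda q$ under the tilted law in which $\log\lambda$ is uniform on $[0,\log A]$. By Bayes' rule,

$$\hat\lambda q=\frac{\int_q^{Aq}x^{d/2-1}e^{-x/2}\,dx}{\int_q^{Aq}x^{d/2-2}e^{-x/2}\,dx}\le q+d+2.$$

As $A\to\infty$ under the tilted law, $q\to0$ and $Aq\to\infty$ in probability. The fraction then tends to $d-2$ if $d\ge3$. It tends to zero if $d\le2$, because the denominator diverges. Since $q\le\lambda q\sim\chi^2_d$, the means converge too. The limit is $(d-2)_+=(i-M-1)_+$. ∎

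### 3.2. A matching bound for every network

**Theorem 3 (At most $M+1$ samples are lost).** *Let Assumptions 1–2 hold. There is an absolute constant $C_0$ such that, for $i\ge C_0M$, every $N\ge1$, and all $R_k\succ0$, the estimate (5) is unbiased and*

$$\operatorname{Cov}(\hat w)\preceq\frac1{i-M-1}\Big(\sum_kR_k^{-1}\Big)^{-1}.\tag{10}$$

*Consequently, for such $i$,*

$$\sup_N\mathcal C_N(i)=\lim_{N\to\infty}\mathcal C_N(i)=\frac1{i-M-1}.$$

The proof compares the variance in a given direction with its value in a network of negligible nodes. A single parameter $\tau$ measures the departure from that situation. The leading correction is negative and of order $\tau^2M/i$, and all other corrections are smaller by a factor $\sqrt{M/i}$.

*Proof.* **Step 1: standard form.** The estimator is affine equivariant, so assume $w^o=0$ and $P=I$. Put $a=i-M-2$, $\delta=M/i$, and

$$B_k=R_k^{-1/2},\quad z_k=\sqrt i\,B_k\bar x_k,\quad\Omega_k=a(B_kS_kB_k)^{-1},\quad\Delta_k=\Omega_k-I.$$

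The $z_k$ are standard Gaussian, the $a\Omega_k^{-1}$ are standard Wishart with $i-1$ degrees of freedom, and all are independent. Also $\mathbb E\Delta_k=0$ and $\sum_kB_k^2=I$. We omit the index for a generic node.

For a family of matrices $A_k$, write $[A]=\sum_kB_kA_kB_k$. Define

$$G=[\Omega]^{-1},\qquad h(u)=\frac{M+2-u}{a+u},\qquad\phi_k(z)=h(z^{\mathsf T}\Omega_kz)\,\Omega_kz,$$

and let $\theta=\sqrt i\,\tilde w=G\sum_kB_k\Omega_kz_k$. The Sherman–Morrison formula and $\sum_kB_k\Omega_k(z_k-B_k\theta)=0$ give

$$\sqrt i\,\hat w=\theta+G\sum_kB_k\phi_k(z_k-B_k\theta).\tag{11}$$

This is odd in $(z_1,\dots,z_N)$, so $\hat w$ is unbiased. Fix a unit vector $b$, and set

$$\beta_k=B_kb,\qquad t_k=\operatorname{Tr}B_k^2,\qquad\tau^2=\frac1M\sum_kt_k|\beta_k|^2\le1.$$

We must show that $\mathbb E(\sqrt i\,b^{\mathsf T}\hat w)^2\le i/(i-M-1)$.

**Step 2: one node.** The Jacobian of $\phi$ is $F(z)=h\Omega+2h'\Omega zz^{\mathsf T}\Omega$. With $z'$ an independent standard Gaussian vector, let

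$$K(z)=\int_0^1\mathbb E_{z'}F\big(sz+\sqrt{1-s^2}\,z'\big)\,ds.$$

Both matrices are symmetric and even in $z$. Given $\Omega$, the Gaussian covariance identity [13] states that $\mathbb E[\phi(z)f(z)]=\mathbb E[K(z)\nabla f(z)]$ for smooth $f$ whose gradient grows at most polynomially. The law of $(\Omega,z)$ is rotation invariant, so we may write

$$\mathbb E\Delta^2=c_0I,\qquad\mathbb E F\Delta=c_1I,\qquad\mathbb EFK=\mathbb E\phi\phi^{\mathsf T}=c_2I.$$

The matrix $Q=a\Omega^{-1}+zz^{\mathsf T}$ is Wishart with $i$ degrees of freedom, and $\mathbb E[zz^{\mathsf T}\mid Q]=Q/i$ by exchangeability. Moreover, $\Omega z+\phi(z)=iQ^{-1}z$. Computing the correlation of this vector with $z$ and with itself gives

$$\mathbb EF=\mathbb E\phi z^{\mathsf T}=0,\qquad1+c_0+2c_1+c_2=\frac i{i-M-1}.\tag{12}$$

We also need the standard representation

$$\Omega_{11}=a/\chi^2_{i-M},\qquad\sum_{m\ge2}\Omega_{1m}^2=\Omega_{11}^2\,\chi^2_{M-1}/\chi^2_{i-M+1},\tag{13}$$

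in which the three chi-square variables are independent.

**Step 3: norm bounds.** Write $Z\lesssim y$ if, for each fixed $p$, $(\mathbb E|Z|^p)^{1/p}\le C_py$ whenever $i\ge C_pM$, where $C_p$ depends only on $p$. Such bounds multiply by Hölder's inequality, and only finitely many $p$ are used. We may assume $a\ge i/2$.

Let $\ell=p\lceil\log_22M\rceil$. The singular values of an $(i-1)\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt{i-1}$, except with probability $2e^{-t^2/2}$ [14, Thm. II.13]. Hence $\|\Omega^{-1}-I\|=O(\sqrt\delta)$ in $L^\ell$, and $\mathbb P(\|\Omega\|>4)\le2e^{-ci}$. On the latter event use $\|\Omega\|\le\operatorname{Tr}\Omega$, whose $L^{2\ell}$ norm is at most $2M$ by (13). It follows that, even in $L^\ell$,

$$\|\Omega^{\pm1}\|=O(1),\qquad\|\Delta\|=O(\sqrt\delta),\qquad|z|^2=O(M).\tag{14}$$

Suppose $\|A_k\|\le\alpha_k$, with identically distributed $\alpha_k$. Cauchy–Schwarz gives $\|[A]\|\le\|[\alpha I]\|$. Each eigenvalue of $[\alpha I]$ is a convex combination of the $\alpha_k$, so Jensen's inequality gives

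$$\mathbb E\|[A]\|^\ell\le\mathbb E\sum_kt_k\alpha_k^\ell=M\,\mathbb E\alpha^\ell\le2^\ell\,\mathbb E\alpha^\ell.\tag{15}$$

Jensen's inequality also gives $\|G\|\le\|[\alpha I]\|$ with $\alpha_k=\|\Omega_k^{-1}\|$, so $\|G\|\lesssim1$. Given the $\Omega_k$, the vector $\theta$ is Gaussian with covariance $G[\Omega^2]G$. Therefore $|\theta|\lesssim\sqrt M$ and $|B_k\theta|\lesssim\sqrt{t_k}$.

Since $|h^{(j)}(u)|=j!\,i/(a+u)^{j+1}$ for $j\ge1$, differentiation gives

$$\|F(z)\|,\ \|K(z)\|\le\frac{C(1+\|\Omega\|)^2(M+|z|^2)}i,$$

$$\|\nabla F(z)\|\le\frac{C\|\Omega\|^2|z|}i,\qquad\|\nabla^2F(z)\|\le\frac{C\|\Omega\|^2}i.\tag{16}$$

Write $F_k=F_k(z_k)$, $K_k=K_k(z_k)$, and $\tilde F_k=F_k(z_k-B_k\theta)$. Up to a constant, $\tilde F_k$ obeys the bound on $F_k$ multiplied by the common factor $1+|\theta|^2/M\lesssim1$. Also,

$$\|\tilde F_k-F_k\|\lesssim\sqrt{Mt_k}/i.\tag{17}$$

Finally, $z^{\mathsf T}\Omega z$ has the law of $a\chi^2_M/\chi^2_{i-M}$, so $h(z^{\mathsf T}\Omega z)\lesssim\sqrt M/i$. This yields the stronger bounds

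$$\|F\|_F\lesssim\delta,\qquad\|K\|_F\lesssim\delta.\tag{18}$$

**Step 4: matrices that are nearly scalar on $b$.** For a constant $c$, write $A\approx_\omega c$ if

$$\|A\|+|c|\lesssim\omega,\qquad|Ab-cb|+|A^{\mathsf T}b-cb|\lesssim\omega\tau,\qquad|\mathbb E\,b^{\mathsf T}Ab-c|\lesssim\omega\tau^2.$$

If $A\approx_\omega c$ and $A'\approx_{\omega'}c'$, then $AA'\approx_{\omega\omega'}cc'$. This follows from

$$AA'-cc'I=(A-cI)(A'-c'I)+c(A'-c'I)+c'(A-cI).$$

We claim that, for some constant $c_3$,

$$[\Delta]\approx_{\sqrt\delta}0,\quad G-I\approx_{\sqrt\delta}0,\quad[\Delta^2]\approx_\delta c_0,\quad[\Omega K]\approx_\delta c_3,\tag{19}$$

$$[\tilde F]\approx_\delta0,\qquad[\tilde F\Delta]\approx_{\delta^{3/2}}c_1,\qquad[\tilde FK]\approx_{\delta^2}c_2.\tag{20}$$

All the operator-norm conditions follow from Step 3. For the others, note that expansion in an eigenbasis of $B_k$ gives

$$u^{\mathsf T}x\lesssim y\ \text{ for all fixed unit } u\quad\Longrightarrow\quad|B_kx|\lesssim\sqrt{t_k}\,y.\tag{21}$$

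Suppose the $A_k$ are i.i.d. with mean $cI$, and $u^{\mathsf T}(A-cI)v\lesssim\omega/\sqrt M$ for all fixed unit $u,v$. Independent centered vectors satisfy $\|\sum_kx_k\|_{L^p}^2\le C_p\sum_k\|x_k\|_{L^p}^2$ for $p\ge2$. Together with (21), this gives $|[A]b-cb|\lesssim\omega\tau$, and likewise for the transpose. The mean condition holds exactly.

This criterion covers $\Delta$ and $\Delta^2$. Indeed, by (13) their diagonal entries fluctuate by $i^{-1/2}$ and $\sqrt M/i$, and rotation invariance and polarization extend these bounds to all $u,v$. It also covers $\Omega K$, $F$, $F\Delta$, and $FK$ by (18), because a rotation-invariant matrix with $\|A\|_F\lesssim\omega$ has $|Av|\lesssim\omega/\sqrt M$. The claim about $G$ follows from

$$G-I=-G[\Delta]=-[\Delta]+[\Delta]G[\Delta].$$

It remains to replace $F$ by $\tilde F$. Let $Y$ be $I$, $\Delta$, or $K$, with $\omega=1$, $\sqrt\delta$, or $\delta$ respectively. Since $|\sum_kB_kx_k|^2\le\sum_k|x_k|^2$, (17) gives

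$$|[(\tilde F-F)Y]b|^2\lesssim\omega^2\sum_kMt_k|\beta_k|^2/i^2=(\omega\delta\tau)^2,$$

and likewise for the transpose.

For the mean, fix $k$ and a unit vector $u$. Taylor's formula and (16) give

$$\mathbb E\,u^{\mathsf T}(\tilde F_k-F_k)Y_ku=-\mathbb E\,\xi^{\mathsf T}B_k\theta+O(\omega t_k/i),$$

where, with $\zeta=\Omega_kz_k$ and $v=Y_ku$,

$$\xi=2h'\big\{(u^{\mathsf T}\Omega_kv)\zeta+(\zeta^{\mathsf T}u)\Omega_kv+(\zeta^{\mathsf T}v)\Omega_ku\big\}+4h''(\zeta^{\mathsf T}u)(\zeta^{\mathsf T}v)\zeta.$$

The vectors $\zeta$ and $Y_k\zeta$ are rotation invariant, with lengths $\lesssim\sqrt M$ and $\lesssim\omega\sqrt M$. Their components in fixed directions are therefore $\lesssim1$ and $\lesssim\omega$, and those of $\xi$ are $\lesssim\omega/i$.

Since $\xi$ is odd in $z_k$, only the $k$-th summand of $\theta$ contributes to the mean. By (21),

$$\mathbb E\,\xi^{\mathsf T}B_k\theta=\mathbb E\,(B_k\xi)^{\mathsf T}G(B_k\zeta)=O(\omega t_k/i).$$

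Take $u=\beta_k/|\beta_k|$, multiply by $|\beta_k|^2$, and sum over $k$. The total is $O(\omega\delta\tau^2)$, which proves (20).

**Step 5: the variance.** Let $e_0$ and $e_1$ be the inner products of $b$ with the two terms of (11). Since $[\Omega^2]=G^{-2}+[\Delta^2]-[\Delta]^2$,

$$\mathbb Ee_0^2=1+\mathbb E\,b^{\mathsf T}G[\Delta^2]Gb-\mathbb E|G[\Delta]b|^2.$$

By (19), removing the factors $G$ changes each expectation by $O(\delta^{3/2}\tau^2)$.

By (13), $\mathbb E\Delta_{11}^2\ge1/i$, and $\mathbb E\Delta_{12}^2\ge1/i$ if $M\ge2$. These entries are uncorrelated by sign symmetry, so $\mathbb E(u^{\mathsf T}\Delta v)^2\ge1/i$ for all unit $u,v$. Hence $\mathbb E|[\Delta]b|^2=\sum_k\mathbb E|B_k\Delta_k\beta_k|^2\ge\delta\tau^2$, and

$$\mathbb Ee_0^2\le1+c_0-\delta\tau^2+O(\delta^{3/2}\tau^2).\tag{22}$$

The gradient of $e_1$ with respect to $z_k$ is

$$\nabla_ke_1=\tilde F_kB_kGb-\Omega_kB_kG[\tilde F]Gb.$$

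Gaussian integration by parts, the identity $G[\Omega^2]=I+G[\Omega\Delta]$, and (19)–(20) give

$$\mathbb Ee_0e_1=\mathbb E\,b^{\mathsf T}G\big([\tilde F\Delta]-[\tilde F]G[\Omega\Delta]\big)Gb=c_1+O(\delta^{3/2}\tau^2).\tag{23}$$

Now let $e_2=\sum_k\beta_k^{\mathsf T}\phi_k(z_k)$, so that $\mathbb Ee_2^2=c_2$. The covariance identity gives

$$\mathbb Ee_1e_2=\mathbb E\,b^{\mathsf T}G\big([\tilde FK]-[\tilde F]G[\Omega K]\big)b=c_2+O(\delta^2\tau^2).$$

The difference $e_1-e_2$ is odd in $(z_1,\dots,z_N)$, and its gradient with respect to $z_k$ is

$$(\tilde F_k-F_k)\beta_k+\tilde F_kB_k(G-I)b-\Omega_kB_kG[\tilde F]Gb.$$

By (15), (17), (19), and (20), the squared lengths of each of these three terms sum over $k$ to $\lesssim\delta^2\tau^2$. The Gaussian Poincaré inequality, applied given the $\Omega_k$, yields $\mathbb E(e_1-e_2)^2=O(\delta^2\tau^2)$. Thus

$$\mathbb Ee_1^2=2\mathbb Ee_1e_2-\mathbb Ee_2^2+\mathbb E(e_1-e_2)^2=c_2+O(\delta^2\tau^2).\tag{24}$$

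Combining (22)–(24) with (12), we obtain

$$\mathbb E(e_0+e_1)^2\le\frac i{i-M-1}-\delta\tau^2\big(1-C\sqrt\delta\big),$$

with $C$ absolute. For $C_0$ large enough this proves (10). The last assertion follows from Theorem 2. ∎

### 3.3. The remaining sample sizes

For $M+2\le i<C_0M$, we have not proved a bound that is uniform over all networks and covariances. The following multivariate version of the calculation in [3] shows that the constant in (8) is still attainable in large, well-conditioned networks.

**Proposition 1.** *Let Assumptions 1–2 hold, and fix $i\ge M+2$ and $\kappa\ge1$. There are estimators, depending on $\kappa$, for which*

$$\mathbb E|\hat w-w^o|^2\le(1+o(1))\frac{\operatorname{Tr}P}{i-M-1}\qquad\text{as }N\to\infty,$$

*uniformly over $w^o$ and $\kappa^{-1}I\preceq R_k\preceq\kappa I$.*

*Proof.* Let $\tilde w$ be the plain average of the data of $\lceil\eta N\rceil$ reserved nodes. Bars will denote averages over the other $N'$ nodes. Define $Q_k$ by (4), and put $\psi_k=iQ_k^{-1}(\bar x_k-\tilde w)$. Let $\hat T$ be $(i-M-1)\overline{Q^{-1}}$ with its eigenvalues clipped to $[\kappa^{-1},\kappa]$. Set $\hat w=\tilde w+\hat T^{-1}\bar\psi$.

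Assume $w^o=0$ and condition on $\tilde w=t$. The density of a node's shifted data $x_{k,j}-t$, and its first two derivatives in $t$, are bounded by $Ce^{C|t|^2}$ times a fixed centered Gaussian density. Under that density, $Q_k^{-1}$ is integrable. Also $\psi_k\psi_k^{\mathsf T}\preceq iQ_k^{-1}$. The exchangeability calculation behind (12) therefore gives, uniformly for $|t|\le1$,

$$\mathbb E\psi_k=-R_k^{-1}t+O(|t|^2),\qquad\mathbb E\psi_k\psi_k^{\mathsf T},\ \mathbb EQ_k^{-1}=\frac{R_k^{-1}}{i-M-1}+O(|t|),$$

with $Q_k^{-1}$ and $|\psi_k|^2$ uniformly integrable. The event $|\tilde w|>1$ contributes an exponentially small amount to the risk.

Put $T=\overline{R^{-1}}$. Then $\hat T-T\to0$ in probability, and

$$\hat w=(I-\hat T^{-1}T)\tilde w+\hat T^{-1}\big(\bar\psi-\mathbb E[\bar\psi\mid\tilde w]\big)+O(|\tilde w|^2).$$

The first and last terms have mean square $o(1/N)$. The centered average has independent summands with uniformly integrable squares, so $N'$ times its squared length is uniformly integrable. Hence $N'\,\mathbb E|\hat w|^2=\operatorname{Tr}T^{-1}/(i-M-1)+o(1)$. The reserved nodes carry a fraction $O(\kappa^2\eta)$ of the total precision, so it suffices to let $\eta\to0$ slowly. ∎

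The laws used in (9) have compact support. The constant in Proposition 1 is therefore the smallest one that holds for all $\kappa$.

## 4. ILLUSTRATION

To illustrate the results, we evaluate the bounds on a network in which every node is noisy on one half of the space and accurate on the other. Let $M$ be even, $0<\epsilon<1$, and

$$R_k=O_k\operatorname{diag}(I_{M/2},\epsilon I_{M/2})O_k^{\mathsf T},$$

with independent, uniformly random $O_k$. All traces are equal, so the weights of [1] are uniform and $D^{\rm tr}(i)=M(1+\epsilon)/(4Ni)$. The effective rank is $r=M(1+\epsilon)/2$, and $N\operatorname{Tr}P\to2M\epsilon/(1+\epsilon)$ as $N\to\infty$.

In a large network, knowing the covariances reduces the divergence to a fraction $4\epsilon/(1+\epsilon)^2$ of $D^{\rm tr}(i)$. Learning them achieves the fraction

$$\frac{4\epsilon}{(1+\epsilon)^2}\cdot\frac i{i-M-1},$$

by Algorithm 1 when $i\ge C_0M$ and by Proposition 1 when $i\ge M+2$.

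Take $M=100$ and $\epsilon=0.01$, so that known covariances give about $3.9\%$ of $D^{\rm tr}(i)$. At $i=3$, Theorem 1 shows that no strategy ignorant of the orientations can guarantee less than $90\%$ of $D^{\rm tr}(i)$, however many nodes take part. At $i=202$, Proposition 1 attains about $7.8\%$.

We conclude that, in the Gaussian quadratic model with randomly oriented noise, the scalar weights of [1] are nearly optimal until each node holds a number of samples comparable to the effective rank of its noise. For arbitrary covariances and $i\ge C_0M$, the full benefit of matrix weights is available without prior knowledge, at a worst-case cost of exactly $M+1$ samples per node.

## 5. REFERENCES

[1] Z. J. Towfic, J. Chen, and A. H. Sayed, "Distributed inference over regression and classification models," in *Proc. IEEE ICASSP*, 2013.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Transactions on Information Theory*, vol. 62, 2016. Also arXiv:1302.1157.

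[3] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, pp. 1–32, 1948.

[4] M. Kumon and S. Amari, "Estimation of a structural parameter in the presence of a large number of nuisance parameters," *Biometrika*, vol. 71, pp. 445–459, 1984.

[5] P. J. Bickel and C. A. J. Klaassen, "Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location," *Advances in Applied Mathematics*, vol. 7, pp. 55–69, 1986.

[6] F. A. Graybill and R. B. Deal, "Combining unbiased estimators," *Biometrics*, vol. 15, pp. 543–550, 1959.

[7] P. Meier, "Variance of a weighted mean," *Biometrics*, vol. 9, pp. 59–73, 1953.

[8] W.-L. Loh, "Estimating the common mean of two multivariate normal distributions," *The Annals of Statistics*, vol. 19, pp. 297–313, 1991.

[9] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 10, pp. 853–863, 1974.

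[10] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," in *Proc. ACM STOC*, 2024.

[11] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789, 2026.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[13] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001, pp. 317–366.
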